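\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\hZ{\hat Z}
\def\hK{\hat K}
\def\hP{\hat P}
\def\hG{\hat G}
\def\hT{\hat\Theta}
\def\cT{\mathcal T}
\def\Lik{\operatorname{Lik}}

\title{\bf An Elementary Proof of Consistency for Hyperbolic Network Models with Learnable Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many networks are well described by placing their nodes in a hyperbolic space whose curvature is learned from the data. Li, Xu, and Zhu used the theory of low-rank matrix completion to show that the maximum-likelihood estimators of the curvature and the latent positions have squared error $O_p(n^{-1/2})$. We give a simpler proof, whose probabilistic part consists of Markov's inequality and a union bound over one finite set. It yields the faster rate $O_p(\log n/n)$ and needs no lower bound on the distances between nodes. The covering lemma behind it also gives their finite-sample bounds for the probability and distance matrices, with explicit constants.
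\end{abstract}

\section{Introduction}

Relational data in the social and biological sciences are commonly recorded as networks. The distance model of \citet{hoff} explains such data by giving each node a latent position and making nearby nodes more likely to be linked. The geometry of the latent space matters. For instance, \citet{krioukov} showed that negative curvature produces heterogeneous degrees, and \citet{lubold} developed tests for the type of geometry. More recently, \citet{gong} considered learning a temperature parameter in hyperbolic models, and \citet{papa} studied identifiability in anisotropic spaces.

For maximum-likelihood estimation, \citet{shalizi} studied consistency when the latent space is known. \citet{lxz} made the curvature a parameter and obtained convergence rates. Their main consistency theorem concerns the curvature and the latent positions, and it rests on two other results. One bounds from below the embedding error caused by a wrong curvature. The other bounds from above the error of the estimated distance matrix.

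The statistical work lies in the upper bound, for which \citet{lxz} follow the approximately low-rank framework of \citet{davenport}. That framework uses symmetrization, the contraction principle, nuclear norm duality, and a bound of \citet{seginer} on norms of random matrices. We prove all three results without these tools. The argument has three parts.

First, on the geometric side, the distance matrix is a Lipschitz function of at most $nd$ bounded coordinates, of which the curvature is one. The admissible distance matrices therefore have a very fine net with $e^{O(nd\log n)}$ elements.

Second, on the statistical side, a matrix with squared error $t$ beats the truth in likelihood with probability exponentially small in $t$. A union bound over the net excludes errors larger than order $nd\log n$. This use of the square-root likelihood ratio and upper brackets is classical \citep{lecam,wong}. Our contribution is to observe that it applies directly here, so that neither the rank of a matrix nor the non-convexity of the likelihood enters the probabilistic argument.

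Last, the passage from distances to curvature and positions is deterministic. Here we follow the plan of \citet{lxz}, including their idea of using the Schwarz--Pick theorem, and prove the required facts directly.

Sections 2 and 3 specify the model and the estimator. Section 4 states the theorems, and Section 5 discusses their scope. Complete proofs follow the references, in the Supplementary Materials.

\section{The Hyperbolic Network Latent Space Model}

\subsection{Preliminary on Hyperbolic Geometry}

Let $d\ge2$ and $\Lambda=\operatorname{diag}(1,\dots,1,-1)\in\mathbb R^{(d+1)\times(d+1)}$. The hyperboloid model consists of the points $z=(y,\sqrt{1+\|y\|^2})$ with $y\in\mathbb R^d$. It carries the metric $\rho(z,z')=\operatorname{acosh}(-z^T\Lambda z')$, and any point can be moved to $(0,\dots,0,1)$ by an isometry. The space $\mathbb H_d^{-K}$ of curvature $-K$ is the same set with the metric $\rho/\sqrt K$. Since
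\[
\rho(z,z')^2\le2\cosh\rho(z,z')-2=(z-z')^T\Lambda(z-z')\le\|y-y'\|^2,
\]
we have
\begin{equation}\label{eq:lift}
\rho(z,z')\le\|y-y'\|.
\end{equation}
For $d=2$ we also use the isometric Poincar\'e model on the open unit disk of $\mathbb C$. There $\rho(z,w)=2\operatorname{atanh}|m_w(z)|$, where $m_w(z)=(z-w)/(1-\bar wz)$.

\subsection{Model Setup}

Let $n\ge2$, and let $Z$ be the $n\times(d+1)$ matrix whose rows are fixed latent positions $z_1,\dots,z_n\in\mathbb H_d^{-K}$. The edges $A_{ij}$, $i<j$, are independent, with
\[
A_{ij}\sim\operatorname{Bernoulli}(P_{ij}),\qquad P_{ij}=\sigma(\Theta_{ij}),\qquad \Theta_{ij}=\rho(z_i,z_j)/\sqrt K,
\]
for a known link function $\sigma$. Applying functions entrywise, we have $P=\sigma(\Theta)$ and $Z\Lambda Z^T=-\cosh(\sqrt K\,\Theta)$.

\subsection{Identifiability}\label{sec:ident}

The data determine $Z$ at most up to isometry. As in \citet[Sections 2.3 and 3]{lxz}, we choose coordinates in which $Z^TZ$ is diagonal, and likewise for the estimator $\hZ$. This leaves the order and signs of the first $d$ columns free, and $\|\hZ-Z\|_F$ is understood after matching them.

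Such a convention is necessary for any rate. Rotating the first two columns of $Z$ through the angle $\pi$, or through $1/\log n$, affects neither the law of the data nor the assumptions below. Remark \ref{rem:coords} treats a true $Z$ given in other coordinates.

\section{Estimation Procedure}

The likelihood of a distance matrix $X$ is
\[
\Lik(X)=\prod_{i<j}\sigma(X_{ij})^{A_{ij}}\{1-\sigma(X_{ij})\}^{1-A_{ij}}.
\]
The estimator $(\hK,\hZ)$ maximizes it over the parameter space $\Xi$ defined below. We write $\hT$ and $\hP$ for its distance and probability matrices. The results hold for any estimator in $\Xi$ that satisfies
\begin{equation}\label{eq:mle}
\Lik(\hT)\ge\Lik(\Theta).
\end{equation}

\section{Theoretical Analysis}

We use the assumptions of \citet{lxz}, except that $C_2=0$ is allowed.

\renewcommand{\theenumi}{\Roman{enumi}}
\begin{enumerate}
\item The true and estimated parameters lie in
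\[
\Xi=\{(K,Z):C_1^{-1}\le K\le C_1,\ \ C_2\le\Theta_{ij}\le C_3\text{ for }i\ne j\},
\]
where $C_1\ge1$ and $0\le C_2\le C_3<\infty$.
\item The link $\sigma:[0,\infty)\to[0,1]$ has a continuous, strictly negative derivative on $[C_2,C_3]$.
\item As $n\to\infty$, $Z^TZ/n$ converges to a diagonal matrix $\Sigma_Z$ with distinct non-zero eigenvalues.
\end{enumerate}

Allowing $C_2=0$ matters. A compact ball holds only boundedly many points at a given mutual separation, so a fixed $C_2>0$ bounds $n$. The case $C_2=0$ gives the asymptotic statements content. It also covers separations that shrink with $n$, because only \eqref{eq:mle} is required of the estimator.

With $x$ ranging over $[C_2,C_3]$, define
\[
B=\cosh(\sqrt{C_1}\,C_3),\qquad L=\max_x|\sigma'(x)|,\qquad \alpha_\sigma=\sup_x\frac{|\sigma'(x)|}{\sigma(x)(1-\sigma(x))}.
\]
Each theorem below contains the theorem with the same number in \citet{lxz}.

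\subsection{Embedding Error under Misspecified Curvature}

Let $d=2$. We say that $(K,Z)$ and $(K',Z')$ satisfy the \emph{holomorphic condition} in each of the following cases: $K=K'$; $K<K'$ and a holomorphic self-map of the disk sends every $z_i$ to $z_i'$; or $K'<K$ and such a map sends every $z_i'$ to $z_i$.

\begin{theorem}\label{thm:embed}
Suppose the holomorphic condition holds, and put $r=\min\{\sqrt{K/K'},\sqrt{K'/K}\}$. Then the two distance matrices satisfy
\begin{equation}\label{eq:embed}
\|\Theta-\Theta'\|_F\ge(1-r)\|\Theta\|_F.
\end{equation}
In particular, under Assumption I,
\[
\frac{\|\Theta-\Theta'\|_F^2}{n(n-1)}\ge C_2^2(1-r)^2\ge\frac{C_2^2}{C_1}(1-r)^2.
\]
\end{theorem}

\subsection{Consistency Results}

We begin with the probability and distance matrices, in any dimension.

\begin{theorem}[Consistency of $\hT$ and $\hP$]\label{thm:theta}
Suppose Assumptions I and II hold, and let $\tau_n$ be either of
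\[
\text{\rm(a)}\quad\frac{4d\log(1+10LBn^2)+8}{n-1},\qquad\qquad
\text{\rm(b)}\quad5B\alpha_\sigma\sqrt{\frac dn}.
\]
Then, with probability at least $1-e^{-n}$,
\[
\frac{\|\hP-P\|_F^2}{n(n-1)}\le\tau_n
\qquad\text{and}\qquad
\frac{\|\hT-\Theta\|_F^2}{n(n-1)}\le\frac{\tau_n}{\min_{C_2\le x\le C_3}|\sigma'(x)|^2}.
\]
\end{theorem}

Part (b) gives the bounds of \citet{lxz} with their absolute constants equal to $\tilde C=5$ and $\tilde C_1=1$. Part (a) is sharper for large $n$, and it is the only part used for the main theorem.

\begin{theorem}[Consistency of $\hK$ and $\hZ$]\label{thm:main}
Let $d=2$. Suppose Assumptions I--III hold, and that $(K,Z)$ and $(\hK,\hZ)$ satisfy the holomorphic condition. There is a constant $C$ such that, for all large $n$, with probability at least $1-e^{-n}$,
\[
|\hK-K|^2+\frac1n\|\hZ-Z\|_F^2\le C\,\frac{\log n}{n}.
\]
In particular, both terms are $O_p(1/\sqrt n)$.
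\end{theorem}

\begin{remark}
Beyond calculus and the facts in Section 2, the proof of Theorem \ref{thm:main} uses Markov's inequality, the maximum modulus principle, and the spectral theorem for symmetric matrices. It does not require $\alpha_\sigma<\infty$. Thus it applies with $C_2=0$ to the link $\sigma(x)=2/(1+e^x)$ used in the simulations of \citet{lxz}, for which $\sigma(0)=1$. Theorem \ref{thm:theta}(b) needs one further tool, Hoeffding's inequality.
\end{remark}

\section{Discussion}

The rate $\log n/n$ reflects a count of parameters: about $nd$ coordinates are estimated from about $n^2/2$ independent observations. The unknown curvature adds one coordinate to this count.

We have kept the holomorphic condition of \citet{lxz}. It is a hypothesis on the estimator, and we do not claim that it holds automatically. If it holds only on some event, the bound of Theorem \ref{thm:main} holds on that event outside a set of probability $e^{-n}$. This condition and the restriction $d=2$ enter only through \eqref{eq:embed}. It would be useful to replace them by a condition on the true positions alone, and to decide whether the logarithm can be removed.

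\appendix
\section{Supplementary Materials: Proofs}

\subsection{Proof of Theorem \ref{thm:embed}}

We include the classical proof of the Schwarz--Pick inequality \citep[see][]{osserman}. Suppose $K<K'$, let $\phi$ be the holomorphic map, and fix $w$ in the disk. The function
\[
z\mapsto m_{\phi(w)}(\phi(z))/m_w(z)
\]
is holomorphic on the disk, since its singularity at $w$ is removable. Its numerator has modulus at most $1$, and $|m_w(z)|\to1$ as $|z|\to1$. By the maximum modulus principle it is bounded by $1$, so $\phi$ does not increase $\rho$. Hence $\Theta'_{ij}\le r\Theta_{ij}$, and
\[
|\Theta_{ij}-\Theta'_{ij}|\ge(1-r)\max\{\Theta_{ij},\Theta'_{ij}\}.
\]
This inequality is symmetric in the two configurations, so it also holds for $K'<K$. It is trivial for $K=K'$. Squaring and summing proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:theta}}

Let $\cT$ be the set of distance matrices of parameters in $\Xi$. An \emph{$\varepsilon$-net} of $\mathcal D\subset\cT$ is a subset $S\subset\mathcal D$ such that each member of $\mathcal D$ is within $\varepsilon$ of a member of $S$ in the norm $\|X\|_\infty=\max_{ij}|X_{ij}|$.

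\begin{lemma}\label{lem:net}
For every $\varepsilon>0$, every subset of $\cT$ has an $\varepsilon$-net with at most $(1+10B/\varepsilon)^{nd}$ elements.
\end{lemma}

\begin{proof}
Put $c=\sqrt{C_1}\ge1$, so that $cC_3\le B$. For each $X\in\cT$, choose a curvature $-\kappa^2$ with $\kappa\in[1/c,c]$ and points $z_i=(y_i,\sqrt{1+\|y_i\|^2})$ that realize $X$. After an isometry, $y_1=0$. By convexity of $\sinh$ on $[0,\infty)$,
\[
\|y_i\|=\sinh(\kappa X_{1i})\le(\kappa/c)\sinh(cC_3)\le\kappa B/c.
\]
Encode $X$ by $u_1=(\log\kappa)/c$ and $u_i=cy_i/(\kappa B)$ for $2\le i\le n$. The code $u$ lies in the unit ball of $\mathbb R^m$, where $m=1+(n-1)d\le nd$, for the norm $\max_i\|u_i\|$.

Suppose the codes of $X$ and $X'$ are at distance $\delta$, with $\kappa'\le\kappa$. Then $0\le1-\kappa'/\kappa\le\log(\kappa/\kappa')\le c\delta$. We have $z_1=z_1'$, and for $i\ge2$ inequality \eqref{eq:lift} gives
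\[
\rho(z_i,z_i')\le\frac{\kappa B}{c}\big\|u_i-u_i'+(1-\kappa'/\kappa)u_i'\big\|\le2\kappa B\delta.
\]
By the triangle inequality, $|\kappa X_{ij}-\kappa'X'_{ij}|\le4\kappa B\delta$. Therefore
\[
|X_{ij}-X'_{ij}|\le4B\delta+(1-\kappa'/\kappa)C_3\le5B\delta.
\]

We finish with the usual volume comparison \citep[Section 4.2]{vershynin}. If matrices are pairwise more than $\varepsilon$ apart, the balls of radius $s=\varepsilon/(10B)$ around their codes are disjoint. These balls lie in a ball of radius $1+s$, so there are at most $(1+1/s)^m$ of them. A maximal such family of matrices in the given subset is an $\varepsilon$-net.
\end{proof}

It suffices to bound $\|\hP-P\|_F$, because the bound for $\hT$ then follows from the mean value theorem. Write $N=n(n-1)/2$.

\paragraph{Proof of (a).}
Let
\[
t=4nd\log(1+10LBn^2)+8n,\qquad \mathcal D=\{X\in\cT:\|\sigma(X)-P\|_F^2>t\}.
\]
We must show that $\Pr(\hT\in\mathcal D)\le e^{-n}$. Take a $1/(Ln^2)$-net $S$ of $\mathcal D$ from Lemma \ref{lem:net}. For $X\in S$, let $p_{ij}$ and $q_{ij}$ be the Bernoulli mass functions with means $P_{ij}$ and $\sigma(X_{ij})$, and set
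\[
W_X=\prod_{i<j}\sqrt{\frac{q_{ij}(A_{ij})+n^{-2}}{p_{ij}(A_{ij})}}.
\]
The denominators are almost surely positive. If $\hT\in\mathcal D$, then some $X\in S$ has $\|\hP-\sigma(X)\|_\infty\le n^{-2}$. For this $X$, \eqref{eq:mle} gives $W_X^2\ge\Lik(\hT)/\Lik(\Theta)\ge1$.

For $p,q\in[0,1]$, the Cauchy--Schwarz inequality gives
\[
\sqrt{pq}+\sqrt{(1-q)(1-p)}\le\sqrt{(p+1-q)(q+1-p)}\le1-\tfrac12(p-q)^2.
\]
Thus the $(i,j)$ factor of $W_X$ has expectation
\[
\sum_{a=0}^1\sqrt{p_{ij}(a)\{q_{ij}(a)+n^{-2}\}}\le1-\tfrac12\{P_{ij}-\sigma(X_{ij})\}^2+\frac{\sqrt2}{n}.
\]
By independence, $1+x\le e^x$, and $X\in\mathcal D$, we obtain $\mathbb EW_X\le e^{-t/4+\sqrt2N/n}\le e^{-t/4+n}$. Markov's inequality now yields
\[
\Pr(\hT\in\mathcal D)\le\sum_{X\in S}\mathbb EW_X\le(1+10LBn^2)^{nd}e^{-t/4+n}=e^{-n}.\tag*{\qed}
\]

\paragraph{Proof of (b).}
This part is independent of (a). It applies Lemma \ref{lem:net} at dyadic scales, as in the chaining method \citep{dudley}. We may assume $\alpha_\sigma<\infty$, so that $g=\log\{\sigma/(1-\sigma)\}$ is $\alpha_\sigma$-Lipschitz on $[C_2,C_3]$. Put $F(X)=\sum_{i<j}(A_{ij}-P_{ij})g(X_{ij})$. Expanding the likelihood gives
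\[
0\le\log\frac{\Lik(\hT)}{\Lik(\Theta)}=F(\hT)-F(\Theta)-\sum_{i<j}\int_{P_{ij}}^{\hP_{ij}}\frac{s-P_{ij}}{s(1-s)}\,ds.
\]
Each integral is at least $2(\hP_{ij}-P_{ij})^2$, because $s(1-s)\le1/4$. Hence
\begin{equation}\label{eq:basic}
\|\hP-P\|_F^2\le F(\hT)-F(\Theta).
\end{equation}

The set $S_0=\{\Theta\}$ is a $B$-net of $\cT$, since $C_3\le B$. For $k\ge1$, take a $2^{-k}B$-net $S_k$ of $\cT$ with $|S_k|\le(1+10\cdot2^k)^{nd}\le e^{4knd}$. Assign to each $X\in S_k$ a parent $X^-\in S_{k-1}$ within distance $2^{1-k}B$. Then $F(X)-F(X^-)$ is a sum of $N$ independent centered variables, each confined to an interval of length $b_k=2^{1-k}B\alpha_\sigma$. By the inequality of \citet{hoeffding}, such a sum exceeds $x>0$ with probability at most $\exp\{-2x^2/(Nb_k^2)\}$. Consequently,
\[
F(X)-F(X^-)\le b_k\sqrt{5kNnd/2}\qquad\text{for all }k\ge1\text{ and }X\in S_k,
\]
except with probability $\sum_{k\ge1}e^{4knd-5knd}=1/(e^{nd}-1)\le e^{-n}$.

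Sum these inequalities along the chain of parents down to $\Theta$. Since $\sum_{k\ge1}2^{-k}\sqrt k\le\sqrt2$ by Jensen's inequality,
\[
F(X)-F(\Theta)\le2B\alpha_\sigma\sqrt{5Nnd}
\]
on $\bigcup_kS_k$, and by continuity on all of $\cT$. By \eqref{eq:basic},
\[
\frac{\|\hP-P\|_F^2}{n(n-1)}\le B\alpha_\sigma\sqrt{\frac{10d}{n-1}}\le5B\alpha_\sigma\sqrt{\frac dn}.\tag*{\qed}
\]

\subsection{Proof of Theorem \ref{thm:main}}

Put $\eta=\|\hT-\Theta\|_F/n$. By Theorem \ref{thm:theta}(a), $\eta^2=O(\log n/n)$ with probability at least $1-e^{-n}$. It remains to show deterministically that $|\hK-K|$ and $\|\hZ-Z\|_F/\sqrt n$ are $O(\eta)$ when $n$ is large and $\eta$ is small.

Let $G=Z\Lambda Z^T/n$ and $\hG=\hZ\Lambda\hZ^T/n$. The columns $x_1,x_2,x_3$ of $Z/\sqrt n$ are orthogonal. Hence $x_k=|\lambda_k|^{1/2}v_k$, where $v_k$ is a unit eigenvector of $G$ with eigenvalue $\lambda_k=\Lambda_{kk}\|x_k\|^2$. By Assumption III, for large $n$ the numbers $0,\lambda_1,\lambda_2,\lambda_3$ are bounded and pairwise at least $2\gamma$ apart, for a constant $\gamma>0$. Let $M>0$ bound both partial derivatives of $(K,\theta)\mapsto\cosh(\sqrt K\,\theta)$ on $[C_1^{-1},C_1]\times[0,C_3]$.

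\paragraph{The curvature.}
The entries of $nG+\mathbf 1\mathbf 1^T$ are $1-\cosh(\sqrt K\,\Theta_{ij})$, so
\[
2\gamma n\le n\lambda_1\le v_1^T(nG+\mathbf 1\mathbf 1^T)v_1\le\|nG+\mathbf 1\mathbf 1^T\|_F\le M\|\Theta\|_F.
\]
Apply \eqref{eq:embed} with $K'=\hK$, noting that $1-r\ge(1-r^2)/2\ge|\hK-K|/(2C_1)$. This gives $|\hK-K|\le C_1M\eta/\gamma$. It follows that
\[
\Delta:=\|\hG-G\|_F\le M(\eta+|\hK-K|)=O(\eta).
\]

\paragraph{The positions.}
We argue directly, using the one-vector form of the residual argument of \citet{davis}. Suppose $\Delta<\gamma$, and let $w_1,\dots,w_n$ be an orthonormal eigenbasis of $\hG$ with eigenvalues $\mu_1,\dots,\mu_n$. For each $k$,
\begin{equation}\label{eq:res}
\sum_{l=1}^n(\mu_l-\lambda_k)^2\langle v_k,w_l\rangle^2=\|(\hG-G)v_k\|^2\le\Delta^2.
\end{equation}
The weights $\langle v_k,w_l\rangle^2$ sum to $1$, so $\hG$ has an eigenvalue $\hat\lambda_k$ within $\Delta$ of $\lambda_k$. These three eigenvalues are distinct and non-zero. As $\hG$ has rank at most $3$, they are simple and all its other eigenvalues vanish.

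The columns of $\hZ/\sqrt n$ are also orthogonal. After the first two are ordered, the columns are therefore $\hat x_k=|\hat\lambda_k|^{1/2}\hat v_k$, with $\hat v_k$ a unit eigenvector for $\hat\lambda_k$. Choose the signs of the first two so that $\langle v_k,\hat v_k\rangle\ge0$. This holds automatically for $k=3$, where both columns have positive entries.

Every eigenvalue of $\hG$ other than $\hat\lambda_k$ is at least $\gamma$ from $\lambda_k$. Thus \eqref{eq:res} gives
\[
\|\hat v_k-v_k\|^2\le2\{1-\langle v_k,\hat v_k\rangle^2\}\le2\Delta^2/\gamma^2,
\]
and so
\[
\|\hat x_k-x_k\|\le\frac{|\hat\lambda_k-\lambda_k|}{|\lambda_k|^{1/2}}+|\lambda_k|^{1/2}\|\hat v_k-v_k\|=O(\Delta)=O(\eta).
\]
Summing the squares over $k=1,2,3$ completes the proof. \qed

\begin{remark}\label{rem:coords}
Suppose the true $Z$ satisfies Assumption III but $Z^TZ$ is not exactly diagonal. Write $Z=Z^0Q$, where $Z^0$ is normalized as in Section \ref{sec:ident} and $Q$ is an isometry. The non-zero eigenvalues of $G$ are those of $\Lambda Z^TZ/n\to\Lambda\Sigma_Z$, and \eqref{eq:embed} does not depend on coordinates. The proof therefore applies to $Z^0$. Moreover, $2\gamma n\|Q\|_F^2\le\|Z\|_F^2=O(n)$, so $Q$ is bounded. Hence $\|\hZ Q-Z\|_F^2/n=O_p(\log n/n)$ as well.
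\end{remark}

\end{document}
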